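\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bt}{\bar\tau}
\newcommand{\const}{\mathrm{const}}

\title{Real algebraic sets as sets of optimal time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the equation $\dot x(t)=\sum_{l=1}^m a_lx(t-\tau_l)$ with initial function $1$, the ordered delays are to be selected so that the state is closest in $L^2(0,T)$ to a target. The coefficients and their sum are assumed to be nonzero. For $m\ge2$ and any fixed $T$, it is shown that every nonempty compact real algebraic subset of $\R^m$ is, after translation and scaling, exactly the set of globally optimal delays for some smooth target. A solid cube occurs as well, but a solid ball never does. Near nonresonant delays of comparable size $\varepsilon\ll T$, all polynomials up to a degree of order $(T/\varepsilon)^{m/(m-1)}$ are cost functions modulo constants, and this order is sharp. If $m$ is part of the input, testing local optimality is coNP-hard. For one delay in $[0,T]$, all cost functions are determined modulo constants. With a suitable forcing term, algebraic sets of bounded degree are also realized for a class of point symmetric nonlinearities.
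\end{abstract}

\section{Introduction}\label{S1}

In this paper, we ask how degenerate the optimal selection of time delays can be. The state equation is the scalar equation
\begin{equation}\label{state}
\begin{aligned}
\dot x(t)+f(x(t))&=\sum_{l=1}^m a_l\,x(t-\tau_l)+g(t)&&\text{in }(0,T),\\
x(t)&=x_0&&\text{in }[-b,0].
\end{aligned}
\end{equation}
Its data are numbers $T,b>0$ and $x_0\in\R$, nonzero real coefficients $a_l$, and smooth functions $f$ and $g$. We write $x[\tau]$ for the solution that belongs to $\tau=(\tau_1,\dots,\tau_m)$. For a target $x_d\in L^2(0,T)$, we consider the problem
\begin{equation}\label{OP}
\min_{\tau\in D}\ j(\tau):=\frac12\int_0^T|x[\tau](t)-x_d(t)|^2\,dt,
\qquad D=\{0\le\tau_1\le\dots\le\tau_m\le b\}.
\end{equation}
Most of our results concern the simplest case of \eqref{state},
\begin{equation}\label{model}
\dot x(t)=\sum_{l=1}^m a_l\,x(t-\tau_l),\qquad x=1\ \text{in }[-b,0],
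\qquad\text{where } a_l\neq0,\quad \sum_{l=1}^m a_l\ne0 .
\end{equation}

Differentiability with respect to delays was studied by Hale and Ladeira \cite{HL} and later, among others, in \cite{Har,Nis}. Casas, Mateos and Tr\"oltzsch \cite{CMT} derived first-order conditions for optimal delays in parabolic equations. Our starting point is the work of Kunisch and Tr\"oltzsch \cite{KT}. For systems of the form \eqref{state}, they prove that $j$ is of class $C^2$, compute its second derivative, and obtain sufficient conditions for strict local optimality. They treat one delay in detail and sketch the case of several. Equation \eqref{model} with $m=1$ and $a_1=1$ is their running example.

One might hope for a stronger theory, since the target is only a function of one variable and enters $j$ in a very special way. For instance, the optimal delays might be isolated, or the Hessian might never vanish, or some tractable condition of higher order might characterize local optimality. The known negative results do not exclude this. Multiple local minima are familiar in delay estimation, see e.g.\ \cite{HWA}. Pighin \cite{Pig} constructed semilinear elliptic tracking problems with two global solutions. Christof and Hafemeyer \cite{CH} showed, for a general class of non-affine control-to-state mappings, that some pair of desired state and desired control admits more than one global solution. We know of no earlier result that prescribes the solution set of \eqref{OP}.

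Our main result, Theorem \ref{main}, does this. Let $m\ge2$, and fix equation \eqref{model}, including $T$ and $b$. Let $q$ be a real polynomial and let $E_1,\dots,E_m\subset\R$ be compact sets such that
\begin{equation}\label{Z}
Z=\{u\in E_1\times\dots\times E_m:\ q(u)=0\}
\end{equation}
is nonempty. Then, for some $x_d\in C^\infty[0,T]$, the set of all global solutions of \eqref{OP} is a translated and scaled copy of $Z$. Thus the optimal delays can fill a cube or form a sphere or a Cantor set. For large $m$, they can form any finite simplicial complex or closed smooth manifold. The copies are small and the targets are built for the purpose; nothing is claimed about generic targets.

The mechanism is arithmetic. The kink of the state at $t=0$, which limits the regularity in \cite{KT}, reappears at the times $k\cdot\tau<T$ with $k\in\N_0^m$. Through each of these echoes, the target controls one ridge function $h_k(k\cdot\tau)$ in the cost. For delays of size $\varepsilon$, the remaining part of the cost is locally a polynomial of degree $O(T/\varepsilon)$. A reduction modulo a prime shows that the available ridge functions span all polynomials up to a degree of order $(T/\varepsilon)^{m/(m-1)}$. Since the exponent exceeds $1$, the remaining part can be cancelled exactly.

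Two ideas are borrowed here. The duality between ridge polynomials and forms vanishing on the directions is classical, see \cite{LP}. The use of short representatives modulo a prime follows B\'ar\'any, Harcos, Pach and Tardos \cite{BHPT}, who found the same exponent for covering lattice points by hyperplanes through the origin.

Section \ref{S2} describes the echoes. In Section \ref{S3}, we determine the cost functions locally and find the sharp order of the degree. Section \ref{S4} contains the main theorem, a limitation of it, and the hardness of testing local optimality. A single delay is treated in Section \ref{S5}, and nonlinear equations in Section \ref{S6}.

\section{The delay differential equation}\label{S2}

We denote the norm and inner product of $L^2(0,T)$ by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $k\in\N_0^m$ we use multi-index notation, so $|k|=k_1+\dots+k_m$, and $e_l$ is the $l$th unit vector. Put
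\[
F(y)=f(x_0+y)-f(x_0),\qquad G(t)=g(t)-f(x_0)+x_0\sum_l a_l .
\]
If $y=x-x_0$ and $G$ are extended by zero to $t<0$, then \eqref{state} becomes
\begin{equation}\label{yeq}
\dot y(t)+F(y(t))=\sum_l a_l\,y(t-\tau_l)+G(t)\qquad\text{a.e. in }(-\infty,T).
\end{equation}

\begin{assumption}\label{A1}
All $a_l$ are nonzero, $f\in C^\infty(\R)$, $f'$ is bounded from below, and $g\in C^\infty[0,T]$. There are an integer $\nu\ge1$ and $\gamma\ne0$ such that $G(t)=\gamma t^{\nu-1}/(\nu-1)!+O(t^\nu)$ as $t\downarrow0$.
\end{assumption}

For \eqref{model}, this holds with $\nu=1$ and $\gamma=\sum_la_l$. The compatibility condition of \cite[Section 2]{KT} corresponds to $\nu\ge2$.

\begin{lemma}\label{basic}
Let Assumption \ref{A1} hold.

(i) The mapping $\tau\mapsto x[\tau]$ is continuous from $D$ to $C[0,T]$. Its range lies in $C^{\nu-1}[-b,T]$ and is bounded in $H^{\nu+1}(0,T)$.

(ii) If $\tau,\bt\in D$, $0<\bt_1<\dots<\bt_m<T$, and $x[\tau]=x[\bt]$, then $\tau=\bt$.
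\end{lemma}

\begin{proof}
(i) We have $yF(y)\ge-\lambda y^2$ for some $\lambda$. Gronwall's inequality for $\max_{s\le t}y(s)^2$ therefore bounds $y$ uniformly in $\tau$. In particular, the unique local solution exists up to $T$. Since $G\in W^{\nu-1,\infty}(-\infty,T)$, repeated use of \eqref{yeq} bounds $y$ in $W^{\nu,\infty}(-\infty,T)$. As $G$ is smooth on $[0,T]$, one more step bounds $y$ in $W^{\nu+1,\infty}(0,T)$. Continuity follows from the Arzel\`a--Ascoli theorem and uniqueness.

(ii) Let $y$ be the common solution. By the above, $\dot y-G\in W^{\nu,\infty}(-\infty,T)$. Hence $y^{(\nu)}$ is continuous except for a jump of height $\gamma$ at $0$. By \eqref{yeq}, we have $\sum_la_ly(t-\tau_l)=\sum_la_ly(t-\bt_l)$ in $(0,T)$. The $\nu$th derivative of the right-hand side jumps at each of the $m$ distinct points $\bt_l$. So each of them is a component of $\tau$, and the ordering gives $\tau=\bt$.
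\end{proof}

We call $\bt$ \emph{nonresonant} if $0<\bt_1<\dots<\bt_m<\min(b,T)$ and if those numbers $s_k=k\cdot\bt$, $k\in\N_0^m$, that lie in $[0,T]$ are pairwise distinct and different from $T$. The second condition excludes only countably many hyperplanes. For such $\bt$, we put
\[
K_0=\{k\in\N_0^m:s_k<T\},\qquad K=K_0\setminus\{0\},\qquad N=\max_{k\in K}|k|.
\]
We fix $\eta>0$ such that, with $J=[-2\eta,2\eta]$, the intervals $s_k+J$, $k\in K$, are disjoint subsets of $(0,T)$. Then we fix $V=[-\rho,\rho]^m$ with $\rho>0$ so small that $N\rho\le\eta$, that $\bt+V$ lies in the interior of $D$, and that $k\cdot\tau>T$ for all $\tau\in\bt+V$ and $k\in\N_0^m\setminus K_0$.

\begin{assumption}\label{A2}
The vector $\bt$ is nonresonant. There are functions $y_k$, $k\in K_0$, that vanish on $(-\infty,0]$, belong to $C^\infty[0,\infty)$, and satisfy
\begin{equation}\label{lead}
y_k(s)=c_k\frac{s^{|k|+\nu}}{(|k|+\nu)!}+O(s^{|k|+\nu+1})\quad\text{as }s\downarrow0,\qquad c_k\ne0,
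\end{equation}
such that
\begin{equation}\label{echo}
x[\bt+v](t)=x_0+\sum_{k\in K_0}y_k(t-s_k-k\cdot v),\qquad t\in[0,T],\ v\in V.
\end{equation}
Moreover, $Q(v)=\frac12\|x[\bt+v]-x_0\|^2$ is a polynomial on $V$.
\end{assumption}

\begin{proposition}\label{Pmodel}
Equation \eqref{model} satisfies Assumption \ref{A2} at every nonresonant $\bt$, and $\deg Q\le2N+3$.
\end{proposition}

\begin{proof}
The nonzero numbers $c_k=\gamma\,a^k\,|k|!/k!$ solve the recursion
\begin{equation}\label{rec}
c_0=\gamma,\qquad c_k=\sum_{l:\,k_l>0}a_lc_{k-e_l}\quad(k\neq0).
\end{equation}
Termwise differentiation thus shows that
\begin{equation}\label{series}
x[\tau](t)=1+\sum_{k\in\N_0^m}c_k\frac{(t-k\cdot\tau)_+^{|k|+1}}{(|k|+1)!},\qquad\tau\in D.
\end{equation}
It is justified because $\sum_{|k|=n}|c_k|=|\gamma|(\sum_l|a_l|)^n$. This proves \eqref{lead} and \eqref{echo}. For $\tau\in\bt+V$, the order of the points $k\cdot\tau$, $k\in K_0$, does not depend on $\tau$. Hence $Q$ is a fixed linear combination of the integrals
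\[
\int_{k\cdot\tau}^T(t-k\cdot\tau)^{|k|+1}(t-k'\cdot\tau)^{|k'|+1}dt,\qquad k,k'\in K_0,\quad s_{k'}\le s_k .
\]
Each is a polynomial in $\tau$ of degree at most $|k|+|k'|+3$.
\end{proof}

\section{Local structure of the cost function}\label{S3}

\subsection{Representation by ridge functions}

In this subsection, Assumptions \ref{A1} and \ref{A2} are in force. For $k\in K$ and $r\in L^2(0,T)$, we define
\[
(B_kr)(s)=\int_{s_k+s}^Ty_k(t-s_k-s)\,r(t)\,dt,\qquad s\in J.
\]
This function is smooth if $r$ is smooth. Since $y_k\in C^{|k|}(\R)$, we also have
\begin{equation}\label{Bbound}
\|B_kr\|_{C^{|k|}(J)}\le C\|r\|.
\end{equation}
Expanding the square in \eqref{OP} and using \eqref{echo}, we find
\begin{equation}\label{jridge}
j(\bt+v)=Q(v)-\sum_{k\in K}\big(B_k(x_d-x_0)\big)(k\cdot v)+\const,\qquad v\in V.
\end{equation}
The next lemma shows that the terms of this sum can be chosen independently. It also controls the effect of this choice on all of $D$.

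\begin{lemma}\label{control}
Given $h_k\in C^\infty(J)$, $k\in K$, there is $r\in C_c^\infty(0,T)$ such that $B_kr=h_k$ on $[-\eta,\eta]$ for all $k\in K$ and
\begin{equation}\label{global}
\sup_{\tau\in D}|\langle x[\tau],r\rangle|\le C\sum_{k\in K}\|h_k\|_{H^{|k|}(J)} .
\end{equation}
The constant $C$ does not depend on the functions $h_k$.
\end{lemma}

\begin{proof}
We seek $r=(-1)^{\nu+1}R^{(\nu+1)}$ with $R\in C_c^\infty(0,T)$. For $k\in K$ we have $y_k\in H^{\nu+1}_{\rm loc}(\R)$. With $z_k=y_k^{(\nu+1)}$, it follows that
\[
(B_kr)(s)=\int_0^Tz_k(t-s_k-s)R(t)\,dt .
\]
Here $z_k$ vanishes on $(-\infty,0)$, is smooth on $[0,\infty)$, and satisfies $z_k(s)=c_ks^{n-1}/(n-1)!+O(s^n)$ with $n=|k|$.

(i) \emph{One interval.} Let $k\in K$ and $h\in C^\infty(J)$. Fix $\chi\in C_c^\infty(-2\eta,2\eta)$ with $\chi=1$ on $[-\eta,\eta]$. The Volterra equation of the second kind
\[
c_ku(s)+\int_s^{2\eta}z_k^{(n)}(t-s)u(t)\,dt=(-1)^n(\chi h)^{(n)}(s),\qquad s\in J,
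\]
has a smooth solution $u$ that vanishes near $2\eta$ and satisfies $\|u\|_{L^2(J)}\le C\|h\|_{H^n(J)}$. Its left-hand side equals $(-1)^nW^{(n)}(s)$, where $W(s)=\int_s^{2\eta}z_k(t-s)u(t)\,dt$. Both $W$ and $\chi h$ vanish near $2\eta$, so $W=\chi h$.

We multiply $u$ by a fixed smooth function that vanishes near $-2\eta$ and equals $1$ on $[-\eta,2\eta]$. This does not change $W$ on $[-\eta,\eta]$. After a shift by $s_k$, we obtain a smooth function $R_k$ supported in $s_k+J$ with
\[
\int_0^T z_k(t-s_k-s)R_k(t)\,dt=h(s)\quad(|s|\le\eta),\qquad\|R_k\|\le C\|h\|_{H^{|k|}(J)}.
\]

(ii) \emph{All intervals.} We run through $K$ in the order of decreasing $s_k$ and apply (i) to
\[
h(s)=h_k(s)-\sum_{k'\in K:\ s_{k'}>s_k}\int_0^T z_k(t-s_k-s)R_{k'}(t)\,dt .
\]
For $s\in J$, the argument of $z_k$ is positive on the support of each of these $R_{k'}$. Thus each integral is smooth on $J$, with $H^{|k|}(J)$-norm at most $C\|R_{k'}\|$. For $s_{k'}<s_k$ the argument is negative, so the functions constructed later do not affect $B_kr$.

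Hence $R=\sum_kR_k$ yields the required identities, and induction gives $\|R\|\le C\sum_k\|h_k\|_{H^{|k|}(J)}$. Finally, $\langle x[\tau],r\rangle=\langle\partial_t^{\nu+1}x[\tau],R\rangle$, so \eqref{global} follows from Lemma \ref{basic}(i).
\end{proof}

Together with \eqref{jridge}, the lemma gives a complete local description.

\begin{corollary}\label{local}
A function $\Phi$ on $V$ equals $j(\bt+\cdot)+\const$ for some $x_d\in C^\infty[0,T]$ if and only if $\Phi(v)=Q(v)+\sum_{k\in K}h_k(k\cdot v)$ with $h_k\in C^\infty(J)$.
\end{corollary}

\subsection{Polynomial cost functions}

Let $m\ge2$ and let $\bt$ be nonresonant. By a form we mean a real homogeneous polynomial in $m$ variables. We define $d(\bt)$ by
\[
d(\bt)+1=\text{the least degree of a nonzero form that vanishes on }K .
\]
The following lemma is classical, cf.\ \cite{LP}. We include its short proof.

\begin{lemma}\label{dual}
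Every polynomial of degree at most $d(\bt)$ can be written as $\sum_{k\in K}\pi_k(k\cdot v)$ with polynomials $\pi_k$. Some form of degree $d(\bt)+1$ does not agree on any nonempty open set with a sum $\sum_{k\in K}h_k(k\cdot v)$ with continuous $h_k$.
\end{lemma}

\begin{proof}
On the forms of degree $i$, the pairing $(\Psi,P)\mapsto\Psi(\partial)P$ is an inner product, and $\Psi(\partial)(k\cdot v)^i=i!\,\Psi(k)$. Hence the powers $(k\cdot v)^i$, $k\in K$, span these forms if $i\le d(\bt)$. If a form $\Psi\ne0$ vanishes on $K$, then $\Psi(\partial)$ annihilates every $h_k(k\cdot v)$ in the sense of distributions, whereas $\Psi(\partial)\Psi>0$.
\end{proof}

\begin{lemma}\label{lattice}
If $n\in\N$ and $2^mn^{m-1}(\bt_1+\dots+\bt_m)\le T$, then $d(\bt)\ge2n^m$.
\end{lemma}

\begin{proof}
Let $\Psi\ne0$ be a form that vanishes on $K$, and hence on $K_0$. This is a rational linear condition on its coefficients, so we may assume that they are integers with greatest common divisor $1$. By homogeneity, the form
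\[
\widetilde\Psi(X)=\prod_{\sigma_2,\dots,\sigma_m\in\{-1,1\}}\Psi(X_1,\sigma_2X_2,\dots,\sigma_mX_m)
\]
vanishes at every $k\in\mathbb Z^m$ with $(|k_1|,\dots,|k_m|)\in K_0$. By hypothesis, this includes all $k$ with $|k|_\infty<2^mn^{m-1}$.

By Bertrand's postulate, there is a prime $p$ with $(2n)^m<p<2(2n)^m$. Let $w\in\mathbb Z^m$. We divide $[0,1)^m$ into $(2n)^m$ half-open cubes of side $1/(2n)$. Modulo $\mathbb Z^m$, two of the $p$ points $iw/p$, $0\le i<p$, lie in the same cube. Taking their difference, we find $\mu\in\{1,\dots,p-1\}$ and $k\in\mathbb Z^m$ with
\[
k\equiv\mu w\pmod p,\qquad|k|_\infty<\frac p{2n}<2^mn^{m-1}.
\]
Then $\widetilde\Psi(k)=0$, and homogeneity gives $\widetilde\Psi(w)\equiv0\pmod p$.

Thus $\widetilde\Psi$ vanishes on all of $\mathbb F_p^m$. It is a nonzero polynomial over $\mathbb F_p$, since each of its factors is. Its degree is therefore at least $p$. This means $2^{m-1}\deg\Psi>(2n)^m$, that is, $\deg\Psi>2n^m$.
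\end{proof}

\begin{theorem}\label{degree}
Consider \eqref{model} with $m\ge2$. There are $\theta,c,C>0$, depending only on $m$, such that the following holds for every nonresonant $\bt$ with $\bt_m\le2\bt_1$ and $T/\bt_m\ge\theta$.

(i) We have $\deg Q\le d(\bt)$ and
\[
c\,(T/\bt_m)^{m/(m-1)}\le d(\bt)\le C\,(T/\bt_m)^{m/(m-1)}.
\]

(ii) For every polynomial $P$ of degree at most $d(\bt)$, there is $x_d\in C^\infty[0,T]$ with $j(\bt+v)=P(v)+\const$ on $V$.

(iii) For some polynomial $P$ of degree $d(\bt)+1$, no $x_d\in L^2(0,T)$ gives this identity on any neighborhood of $0$.
\end{theorem}

\begin{proof}
Put $L=T/\bt_m$. For $L\ge2^mm$, Lemma \ref{lattice} with $n=\lfloor(L/(2^mm))^{1/(m-1)}\rfloor$ gives the lower bound. The forms of degree $d=d(\bt)$ are determined by their values on $K$. Hence
\[
\frac{d^{m-1}}{(m-1)!}\le\binom{d+m-1}{m-1}\le\#K\le(2T/\bt_1)^m\le(4L)^m,
\]
which is the upper bound. Since $N<2L$, Proposition \ref{Pmodel} yields $\deg Q\le4L+3$. This is at most $cL^{m/(m-1)}$ if $\theta$ is large. Now (ii) follows from Corollary \ref{local} and Lemma \ref{dual}, applied to $P-Q$. Since $Q$ is itself a sum of ridge functions, (iii) follows from \eqref{jridge} and Lemma \ref{dual}.
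\end{proof}

\begin{remark}
Some lower bound on $T/\bt_m$ is needed. If all $a_l$ are positive and $\bt_m<T<\bt_1+\bt_2$, then \eqref{series} gives $\partial_{\tau_1}\partial_{\tau_2}x=0$ near $\bt$. Hence $\partial_{\tau_1}\partial_{\tau_2}j=\langle\partial_{\tau_1}x,\partial_{\tau_2}x\rangle>0$ there, for every target.
\end{remark}

\section{Optimization of the time delays}\label{S4}

\subsection{Prescribed sets of global solutions}

Theorem \ref{degree} prescribes the cost only near $\bt$. A target obtained from it may produce lower values elsewhere in $D$. We prevent this by making the right-hand side of \eqref{global} small. To this end, we shall move the low-order terms of the cost to early echoes by Newton's formula
\begin{equation}\label{newton}
P(k)=\sum_{\alpha\le k,\ |\alpha|\le i}\binom k\alpha(\Delta^\alpha P)(0),\qquad k\in\N_0^m,\quad\deg P\le i .
\end{equation}
The forward difference $(\Delta^\alpha P)(0)$ is a fixed linear combination of the values $P(k')$ with $0\le k'\le\alpha$.

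\begin{proposition}\label{realize}
Let $m\ge2$, and let Assumptions \ref{A1} and \ref{A2} hold with $\deg Q\le d(\bt)$. Let $Z\neq\emptyset$ be given by \eqref{Z}, where $2\deg q\le d(\bt)$. Then, for every sufficiently small $\delta>0$, there is $x_d\in C^\infty[0,T]$ for which the set of global solutions of \eqref{OP} is $\bt+\delta Z$.
\end{proposition}

\begin{proof}
After scaling, we can assume $E_l\subset[-1,1]$. Let $\delta\le\min(1,\rho/2)$. The constants $C$, $M$, and $\sigma$ below do not depend on $\delta$.

(i) \emph{A preliminary target.} Choose $\xi\in C^\infty[0,T]$ with $\|\xi-x[\bt]\|\le\delta$, and let $j_0$ be the cost for the target $\xi$. By Lemma \ref{basic} and compactness, $\|x[\tau]-x[\bt]\|$ is bounded away from zero on $D\setminus(\bt+V)$. So there is $\sigma>0$ such that, for small $\delta$,
\begin{equation}\label{j0}
j_0\ge0\ \text{ on }D,\qquad j_0(\bt)\le\delta^2/2,\qquad j_0\ge\sigma\ \text{ on }D\setminus(\bt+V).
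\end{equation}
By \eqref{Bbound}, \eqref{jridge}, and Lemma \ref{dual} applied to $Q$, we have
\begin{equation}\label{w}
j_0(\bt+v)-j_0(\bt)=\sum_{k\in K}w_k(k\cdot v),\qquad v\in V,
\end{equation}
with $w_k\in C^\infty(J)$, $w_k(0)=0$, and $\|w_k\|_{C^{|k|}(J)}\le C$.

(ii) \emph{Redistribution of the low-order terms.} Let $k\in K$ and $1\le i<|k|$. We apply \eqref{newton} to $P(k)=(k\cdot v)^i$. It shows that $(k\cdot v)^i$ is a linear combination, with coefficients independent of $v$, of the powers $(k'\cdot v)^i$ with $k'\le k$ and $1\le|k'|\le i$. All these $k'$ belong to $K$.

We can therefore remove the Taylor term of order $i$ from $w_k$ and compensate by adding bounded multiples of $s^i$ to these $w_{k'}$. The added terms vanish to order $i\ge|k'|$. After doing so for all $k$ and $i$, we have \eqref{w} with
\begin{equation}\label{wbound}
|w_k^{(i)}(s)|\le C|s|^{|k|-i},\qquad s\in J,\quad0\le i\le|k|.
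\end{equation}

(iii) \emph{The correction.} By Lemma \ref{dual}, $q(u)^2=\sum_{k\in K}\pi_k(k\cdot u)$ with polynomials $\pi_k$. Fix $\psi\in C_c^\infty(\R)$ with $\psi=1$ on $[-2N,2N]$, and put
\[
h_k^0(s)=\psi(s/\delta)\big(\delta^N\pi_k(s/\delta)-w_k(s)\big),\qquad s\in J.
\]
These functions vanish for $|s|\ge C\delta$. By \eqref{wbound} and $|k|\le N$, their derivatives of order $i\le|k|$ are bounded by $C\delta^{|k|-i}$. Hence
\[
\sum_{k\in K}\max_J|h_k^0|\le M\delta,\qquad\|h_k^0\|_{H^{|k|}(J)}\le C\delta^{1/2}.
\]
Choose nonnegative $\beta_l\in C^\infty(\R)$ with zero set $E_l$ and $\beta_l=M+1$ outside $(-2,2)$. We define
\[
h_{e_l}(s)=h^0_{e_l}(s)+\delta\beta_l(s/\delta),\qquad h_k=h_k^0\quad\text{for }|k|\ge2 .
\]
The bound $\|h_k\|_{H^{|k|}(J)}\le C\delta^{1/2}$ remains valid. Let $r$ be given by Lemma \ref{control}, and put $x_d=\xi-r$. The cost for this target differs only by a constant from
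\[
\Phi(\tau)=j_0(\tau)-j_0(\bt)+\langle x[\tau]-x[\bt],r\rangle+\sum_{k\in K}h_k(0).
\]
For $v\in V$, we have $\Phi(\bt+v)=j_0(\bt+v)-j_0(\bt)+\sum_{k\in K}h_k(k\cdot v)$.

(iv) \emph{The minimizers.} We distinguish three regions.

\emph{Case $|v|_\infty\le2\delta$.} Here $\psi(k\cdot v/\delta)=1$ for all $k\in K$. By \eqref{w},
\[
\Phi(\bt+v)=\delta^Nq(v/\delta)^2+\delta\sum_l\beta_l(v_l/\delta).
\]
This is nonnegative and vanishes exactly for $v\in\delta Z$.

\emph{Case $2\delta<|v|_\infty\le\rho$.} Now $\beta_l(v_l/\delta)=M+1$ for some $l$. By \eqref{j0},
\[
\Phi(\bt+v)\ge-\delta^2/2-M\delta+(M+1)\delta>0 .
\]

\emph{Case $\tau\in D\setminus(\bt+V)$.} By \eqref{j0} and \eqref{global}, $\Phi(\tau)\ge\sigma-C\delta^{1/2}$, which is positive for small $\delta$.

Since $Z\ne\emptyset$, the minimum of $\Phi$ is $0$, and it is attained exactly on $\bt+\delta Z$.
\end{proof}

\begin{theorem}[Prescribed solution sets]\label{main}
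Fix $m\ge2$, $T>0$, $b>0$, and equation \eqref{model}. Let $q$ be a real polynomial in $m$ variables, let $E_1,\dots,E_m\subset\R$ be compact, and assume that the set $Z$ in \eqref{Z} is nonempty. Then there are $x_d\in C^\infty[0,T]$, $\bt\in D$, and $\delta>0$ such that the set of global solutions of \eqref{OP} is $\bt+\delta Z$. This set lies in the interior of $D$.
\end{theorem}

\begin{proof}
There are arbitrarily small nonresonant $\bt$ with $\bt_m\le2\bt_1$. By Theorem \ref{degree}(i), we can choose one with $d(\bt)\ge\max(\deg Q,2\deg q)$. Now apply Propositions \ref{Pmodel} and \ref{realize}.
\end{proof}

\begin{corollary}
For \eqref{model} with $m\ge2$ and smooth targets, the following sets occur as solution sets of \eqref{OP}:

(i) up to translation and scaling, $[0,1]^m$ and every nonempty compact real algebraic subset of $\R^m$;

(ii) up to homeomorphism, every nonempty simplicial complex with at most $m$ vertices;

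(iii) up to diffeomorphism, any given nonempty closed smooth manifold, if $m$ is large enough.
\end{corollary}

\begin{proof}
For (i), take $q=0$ and $E_l=[0,1]$, respectively the sum of the squares of the defining polynomials and large intervals $E_l$. For (ii), take $E_l=[0,1]$ and
\[
q(u)=\Big(\sum_lu_l-1\Big)^2+\sum_S\prod_{l\in S}u_l^2,
\]
where $S$ runs through the nonempty subsets of $\{1,\dots,m\}$ that are not faces. Part (iii) follows from (i) and the Nash--Tognoli theorem: every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set \cite[Chapter 14]{BCR}.
\end{proof}

\begin{example}
Consider $\dot x(t)=x(t-\tau_1)+x(t-\tau_2)$ with $T=b=1$ and $\bt=(0.13,\,0.14)$. This vector is nonresonant, and $K=\{1\le|k|\le7\}$. The points of $K$ lie on exactly $19$ lines through the origin. Hence $d(\bt)=18$, while $\deg Q\le17$. By Proposition \ref{realize}, the optimal delays can fill a square centered at $\bt$. They can also form a small copy of any nonempty compact plane algebraic curve of degree at most $9$.
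\end{example}

\subsection{A set that never occurs}

The equation $q=0$ in Theorem \ref{main} cannot be replaced by the inequality $q\le0$.

\begin{proposition}
Consider \eqref{model} with $m\ge2$. There is no $x_d\in L^2(0,T)$ for which the solution set of \eqref{OP} is a closed Euclidean ball of positive radius.
\end{proposition}

\begin{proof}
Suppose that it is such a ball $B$. Countably many hyperplanes and points do not cover $\partial B$. We can thus pick $\hat\tau\in\partial B$ in the interior of $D$ such that the numbers $k\cdot\hat\tau$, $k\in\N_0^m$, are distinct and different from $T$, and such that the inner normal $\omega$ at $\hat\tau$ is not parallel to a nonzero integer vector.

By \eqref{series} and the proof of Proposition \ref{Pmodel}, near $\hat\tau$ the cost is a polynomial, say of degree at most $n$, plus finitely many functions $h_k(k\cdot\tau)$ with $k\neq0$. For each of these $k$, we take the orthogonal projection of $\omega$ onto $k^\perp$. To these vectors we append $n+1$ copies of $\omega$. The resulting list $\omega_1,\dots,\omega_L$ satisfies $\omega_i\cdot\omega>0$ for all $i$.

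Fix a small $s>0$. The product of the difference operators with steps $s\omega_i$ annihilates the polynomial and each ridge function. For $\tau$ near $\hat\tau$, this gives
\[
\sum_{S\subset\{1,\dots,L\}}(-1)^{\#S}\Big[j\Big(\tau+s\sum_{i\in S}\omega_i\Big)-\min_Dj\Big]=0 .
\]
For $S\ne\emptyset$, the argument of $j$ lies in the interior of $B$ when $\tau=\hat\tau$, and hence also when $\tau$ is near $\hat\tau$. Only the term with $S=\emptyset$ remains. So a whole neighborhood of $\hat\tau$ is optimal, which contradicts $\hat\tau\in\partial B$.
\end{proof}

\subsection{Testing local optimality}

Murty and Kabadi \cite{MK} showed that testing local optimality is hard for general polynomials. We show that it remains hard for the cost functions of \eqref{model}, even on a short fixed horizon. Unless $\mathrm P=\mathrm{NP}$, the optimality conditions of \cite{KT} therefore have no extension to arbitrarily many delays that is necessary, sufficient, and checkable in polynomial time.

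\begin{theorem}
Consider \eqref{model} with $a_l=1$, $b=2$, and $T=11/2$. Given $m$, a rational $\bt\in D$, and a polynomial target $x_d$ with rational coefficients, it is coNP-hard to decide whether $\bt$ is a local minimizer of $j$.
\end{theorem}

\begin{proof}
The NP-complete problem {\sc Partition} \cite{Karp} asks whether given positive integers $n_1,\dots,n_m$, $m\ge2$, admit signs $\sigma_l=\pm1$ with $\sum_l\sigma_ln_l=0$. Put
\[
\bt_l=1+6^{\,l-m-2},\qquad
P(v)=\sum_l(v_l^2-v_1^2)^2+\Big(\sum_ln_lv_l\Big)^4+v_1^5 .
\]
Since $5\bt_m<T<6\bt_1$, we have $K_0=\{|k|\le5\}$. Expansion in base $6$ shows that $\bt$ is nonresonant. By \eqref{newton}, $d(\bt)\ge5$. Let $Q_5$ be the Taylor polynomial of $Q$ of order $5$ at $0$. By Lemma \ref{dual}, a rational linear system yields polynomials $\pi_k$ of degree at most $5$ with $\sum_{k\in K}\pi_k(k\cdot v)=Q_5(v)-P(v)$.

We take $x_d=1+Y^{(7)}$, where the polynomial $Y$ has a zero of order at least $7$ at $T$. Integration by parts gives
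\[
\big(B_k(x_d-1)\big)(s)=(-1)^{|k|}c_k\,Y^{(5-|k|)}(s_k+s).
\]
We require this to equal $\pi_k(s)+O(s^6)$. This prescribes some of the values $Y^{(i)}(s_k)$ with $i\le9$. Hermite interpolation provides such a $Y$ with rational coefficients and degree less than $10\,\#K+7$. All steps take polynomial time, because $\#K=O(m^5)$, $\deg Q\le13$, and the nodes $s_k$ have $O(m)$ bits.

By \eqref{jridge}, $j(\bt+v)=j(\bt)+P(v)+O(|v|^6)$. If no partition exists, the quartic part of $P$ is positive definite, and $\bt$ is a strict local minimizer. Otherwise there is a partition $\sigma$ with $\sigma_1=1$. Then $j(\bt+s\sigma)=j(\bt)+s^5+O(s^6)$, and $\bt$ is not a local minimizer.
\end{proof}

\section{The case of a single time delay}\label{S5}

For $m=1$, the cost functions of \eqref{model} can be determined on the whole interval $[0,T]$. Let
\[
X=\{h\in H^3(0,T):h(T)=h'(T)=h''(T)=0\}.
\]

\begin{theorem}\label{one}
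Consider \eqref{model} with $m=1$ and $b=T$. The mapping $x_d\mapsto j-j(T)$ is a bijection from $L^2(0,T)$ onto $X$. In particular, every nonempty closed set $E\subset[0,T]$ is the solution set of \eqref{OP} for some $x_d\in L^2(0,T)$.
\end{theorem}

\begin{proof}
Write $a=a_1$ and $u(\tau,t)=x[\tau](t)-x[T](t)$. By \eqref{series},
\[
u(\tau,t)=\sum_{k\ge1}a^{k+1}\frac{(t-k\tau)_+^{k+1}}{(k+1)!},\qquad
\partial_\tau^2u(\tau,t)=a^2\mathbf 1_{\{t>\tau\}}+\int_\tau^T\kappa(s,t)\,ds ,
\]
where $\kappa(s,t)=\sum_{k\ge2}k^3a^{k+1}(t-ks)_+^{k-2}/(k-2)!$ and $(\cdot)_+^0$ is the indicator function of $(0,\infty)$. The kernel $\kappa$ is bounded on $[0,T]^2$ and vanishes for $t<s$. For $r\in L^2(0,T)$, the function $(\Lambda r)(\tau)=\langle u(\tau,\cdot),r\rangle$ therefore lies in $X$, and
\[
-(\Lambda r)'''(\tau)=a^2r(\tau)+\int_\tau^T\kappa(\tau,t)r(t)\,dt .
\]
The right-hand side is an invertible Volterra operator on $L^2(0,T)$. Hence $\Lambda:L^2(0,T)\to X$ is bijective.

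Next, let $U(\tau)=\frac12\|u(\tau,\cdot)\|^2$. As functions of $\tau$, both $u$ and $\partial_\tau u$ are Lipschitz with values in $L^\infty$, and $\partial_\tau^2u$ is Lipschitz with values in $L^1$. Thus $U''=\|\partial_\tau u\|^2+\langle u,\partial_\tau^2u\rangle$ is Lipschitz. Since $u$ and $\partial_\tau u$ vanish at $\tau=T$, we obtain $U\in X$. The first claim now follows from $j-j(T)=U-\Lambda(x_d-x[T])$.

For the second claim, choose a smooth $\beta\ge0$ on $[0,T]$ with zero set $E$ that is flat on $E$ and, if $T\notin E$, constant near $T$. Then $\beta-\beta(T)\in X$.
\end{proof}

\begin{remark}
For $L^2$-targets, no regularity beyond $H^3$ can thus be proved in the setting of \cite{KT}. This affects Newton's method. For $\bt\in(0,T)$ and $3/2<\vartheta<2$, Theorem \ref{one} gives a target with $j'(\bt+s)=s+|s|^\vartheta$ for small $|s|$. The sufficient condition $j''(\bt)>0$ holds. However, a Newton step maps the error $s$ to $(\vartheta-1+o(1))|s|^\vartheta$, so the convergence is not quadratic.
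\end{remark}

\section{Extension to nonlinear equations}\label{S6}

Equation \eqref{model} is linear and violates the compatibility condition of \cite{KT}. Neither property is essential if the forcing term may be chosen. The next theorem applies to every affine $f$. It also applies to the cubic $f(x)=(x-x_1)(x-x_2)(x-x_3)$ mentioned in \cite{KT}, with $x_0=(x_1+x_2+x_3)/3$.

\begin{theorem}
Let $m\ge2$, $T,b>0$, and $a_l\neq0$ for all $l$. Let $f\in C^\infty(\R)$ have a derivative that is bounded from below, and let $F(y)=f(x_0+y)-f(x_0)$ be odd. For all $d,\nu_0\in\N$, there is $g\in C^\infty[0,T]$ with the following properties. All states $x[\tau]$ of \eqref{state} belong to $C^{\nu_0}[-b,T]$, and the conclusion of Theorem \ref{main} holds for every nonempty set \eqref{Z} with $\deg q\le d$.
\end{theorem}

\begin{proof}
By Lemma \ref{lattice}, there is a nonresonant $\bt$ with $d(\bt)\ge2d$. Let $K$, $\eta$, and $V$ be as in Section \ref{S2}, and put $n=\#K$.

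(i) \emph{Echoes with short support.} Fix $\zeta\in C^\infty[0,\infty)$ with $\zeta=1$ near $0$ and $\zeta=0$ on $[\eta,\infty)$. For $\alpha$ in the unit sphere $S^n\subset\R^{n+1}$, put
\[
y_0(s)=\zeta(s)\,s^{\nu_0+1}\sum_{i=0}^n\alpha_is^i,\qquad s\ge0 .
\]
By induction on $|k|$, we define $y_k\in C^\infty[0,\infty)$ for $k\in K$ through
\begin{equation}\label{cascade}
\dot y_k+F(y_k)=\sum_{l:\,k_l>0}a_ly_{k-e_l},\qquad y_k(0)=0 .
\end{equation}
These solutions are global, because $F'$ is bounded from below. The mapping $\alpha\mapsto(y_k(\eta))_{k\in K}$ from $S^n$ to $\R^n$ is continuous, and it is odd because $F$ is odd. By the Borsuk--Ulam theorem, every such mapping has a zero. We fix one. Induction and uniqueness in \eqref{cascade} then give $y_k=0$ on $[\eta,\infty)$ for all $k\in K_0$. We extend the $y_k$ by zero to $s<0$.

Since $\alpha\ne0$, we have $y_0(s)=\gamma s^\nu/\nu!+O(s^{\nu+1})$ with $\gamma\ne0$ and $\nu>\nu_0$. As $F(0)=0$, induction in \eqref{cascade} yields \eqref{lead}, with the nonzero numbers $c_k$ of \eqref{rec}.

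(ii) \emph{The state.} We define $g$ by $G=\dot y_0+F(y_0)$. Then Assumption \ref{A1} holds, and Lemma \ref{basic}(i) gives $x[\tau]\in C^{\nu_0}[-b,T]$.

For $\tau\in\bt+V$, put $y(t)=\sum_{k\in K_0}y_k(t-k\cdot\tau)$. The summands are supported in the intervals $[k\cdot\tau,k\cdot\tau+\eta]$, which are disjoint subsets of $[0,T]$. Hence $F(y(t))=\sum_kF(y_k(t-k\cdot\tau))$. Summing \eqref{cascade}, we obtain for $t\le T$
\[
\dot y(t)+F(y(t))-G(t)=\sum_{k\in K}\ \sum_{l:\,k_l>0}a_ly_{k-e_l}(t-k\cdot\tau)=\sum_la_ly(t-\tau_l).
\]
The last equality uses that $k\cdot\tau>T$ for $k\notin K_0$. So $y$ solves \eqref{yeq}, which proves \eqref{echo}. Moreover, $Q=\frac12\sum_{k\in K_0}\|y_k\|^2$ is constant on $V$. Thus Assumption \ref{A2} holds, and Proposition \ref{realize} completes the proof.
\end{proof}

Here $g$ depends on $d$, whereas Theorem \ref{main} uses one equation for all degrees. We do not know whether the symmetry of $f$ can be dropped.

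\end{document}
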